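# The Least Anti-Damping of Explicit Runge–Kutta Methods in Learning Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When the equation $z'=\lambda z$ is learned from exact samples through a numerical integrator, a decaying oscillation may be fitted with zero loss by a growing one. This paper determines how far the choice of an explicit Runge–Kutta method can reduce this artifact. The *threshold* of a method is the decay per sampling step above which every global minimizer of the loss is damped, whatever the frequency of the data. Among methods of order $p\ge3$ with $s$ stages, the least threshold is infinite if $s<cp^2$, and lies between $cp^6/s^2$ and $Cp^6/s^2$ if $s\ge Cp^2$. The constants are absolute, and the result holds both for linear and for classical order. For linear orders three and four, the least threshold is found exactly for every $s$. In particular, the value $\sqrt{8/9}$ given by Lu and Tsai for RK3 is the first case of a sharp bound $\sqrt{1-s^{-2}}$ for odd $s$.

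## 1 Introduction

A differential equation identified from time series is often used to decide whether the observed oscillations die out. The identification compares the data with simulations of candidate equations, so the answer can depend on the integrator.

Consider the model problem of Lu and Tsai [1]. A solution of $z'=\lambda z$ is observed without noise at times $0,h,\dots,Nh$, and the learned eigenvalue $\hat\lambda=\xi/h$ is obtained from

$$
\min_{\xi\in\mathbb C}\ \frac1N\sum_{k=1}^N\bigl|P(\xi)^k-e^{k\lambda h}\bigr|^2. \tag{1}
$$

Here $P$ is the stability function of the integrator over one sampling step. For an explicit Runge–Kutta method with $s$ stages and order $p$, it belongs to

$$
\mathcal P_{p,s}=\{P\in\mathbb R[z]:\ \deg P\le s,\ \ P(z)=e^z+O(z^{p+1})\}.
$$

The last condition is called *linear order* $p$. Taking $m$ substeps replaces $P(z)$ by $P(z/m)^m$ and $s$ by $ms$.

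Lu and Tsai show that explicit Euler and RK2 always learn damping from damped data, and that RK3 need not. For RK3 they give the critical amplification factor $|e^{\lambda h}|=\sqrt{8/9}$. They argue that a higher order can make matters worse, since the stability region then reaches further into the right half-plane. Their explicit examples all have $s=p$, in which case $P$ is a Taylor polynomial. For $s>p$ there are $s-p$ free coefficients, and two questions arise:

- **Q1.** *How much anti-damping is unavoidable for a given order and number of stages?*
- **Q2.** *Which explicit methods attain this limit?*

We measure the artifact by the threshold $\gamma(P)$, the value of $-\operatorname{Re}\lambda h$ above which all global minimizers of (1) are damped. The paper proves the following.

- Every $P\in\mathcal P_{p,s}$ with $p\ge3$ has $\gamma(P)\ge cp^6/s^2$. If $s<cp^2$, arbitrarily strongly damped data can have an exact anti-damped fit.
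- If $s\ge Cp^2$, some method has $\gamma(P)\le Cp^6/s^2$, and its stability region lies in $\operatorname{Re}z\le Cp^6/s^2$. It can be chosen to have order $p$ for nonlinear equations as well.
- For linear orders three and four, the least threshold is attained by explicit combinations of Chebyshev polynomials. It is asymptotic to $1/(2s^2)$ and $15/(2s^2)$, respectively.

These statements concern the worst frequency and all global minimizers of (1). An anti-damped minimizer need not be the one closest to $\lambda h$.

### Related works

**Integrators in learning.** Terakawa and Yaguchi [2] relate the non-uniqueness of the learned eigenvalue to the stability function. Inverse modified equations [3] describe the learned field by a power series in $h$. Such an expansion follows one branch near the origin and does not control all minimizers of (1).

**Order stars.** The equality $\gamma(P)=0$ says that $1/P(-z)$ is A-acceptable. The theory of order stars [4], [5, §IV.4] excludes this for $p\ge3$. Thus the strict inequality $\gamma(P)>0$ is classical, and the new information here is its size.

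**Stability polynomials.** Ketcheson, Kocsis and Lóczi [6] describe the stability regions of the Taylor polynomials, including their crossings of the imaginary axis. Kinnmark and Gray [7] use Chebyshev polynomials to obtain long imaginary stability intervals at orders three and four, and Ketcheson and Ahmadia [8] optimize stability polynomials numerically. Those designs bound $|P|$ from above on a bounded set, whereas learning requires a lower bound on a half-plane.

**Tools.** The exact results use the Marchenko–Ostrovskii comb representation [9]. The lower bound is in the spirit of the boundary rigidity theorem of Burns and Krantz [10], and it starts from a Fejér-kernel device of power-sum theory [11, Ch. 5]. The construction places zeros at centres of mass, a standard way to discretize a logarithmic potential [12].

## 2 Linear systems learning with explicit methods

We first reduce the learning question to an extremal problem for polynomials. We then state its solution, up to constants for every order $p\ge3$ and exactly for orders three and four.

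Write $\mathbb C_+=\{\operatorname{Re}z>0\}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.1 The anti-damping threshold

**Definition 2.1.** For $P\in\mathcal P_{p,s}$, set

$$
\gamma(P)=-\log\min_{\operatorname{Re}z\ge0}|P(z)|\in[0,\infty],
\qquad
\gamma_{p,s}=\inf_{P\in\mathcal P_{p,s}}\gamma(P).
$$

**Lemma 2.1.** *If $-\operatorname{Re}\lambda h>\gamma(P)$, every global minimizer of (1) has negative real part. If $0\le d<\gamma(P)$, there is $\lambda h=-d+i\theta$, with $0<|\theta|<\pi$, for which (1) has a zero-loss minimizer in $\mathbb C_+$.*

*Proof.* The global minimizers are exactly the roots of $P(\xi)=e^{\lambda h}$, which gives the first assertion. For the second, $P(\mathbb C_+)$ is open, connected and unbounded, and it contains points of modulus less than $e^{-d}$. It therefore contains an arc of the circle of radius $e^{-d}$. ∎

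The offending data in this lemma satisfy the Nyquist condition. Note also that $m$ substeps multiply the threshold by $m$.

### 2.2 Methods of arbitrary order

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for all $s\ge p\ge3$.*

1. *If $s<p^2/576$, then $\gamma_{p,s}=\infty$.*
2. *Let $\delta=cp^6/s^2$. Every $P\in\mathcal P_{p,s}$ with $\gamma(P)<\infty$ admits a point $\xi$ with*
$$
\operatorname{Re}\xi=\delta,\qquad |P(\xi)|<e^{-\delta}.
$$
*In particular, $\gamma_{p,s}\ge cp^6/s^2$.*
3. *If $s\ge Cp^2$, some $P\in\mathcal P_{p,s}$ satisfies*
$$
\gamma(P)\le Cp^6/s^2,\qquad \{|P|\le1\}\subset\{\operatorname{Re}z\le Cp^6/s^2\}.
$$

Parts 1 and 2 are proved in Section 3, and part 3 in Section 4. Part 2 says that some decay faster than $\delta$ per step is fitted exactly by growth at rate $\delta$ per step.

Parts 2 and 3 also quantify the geometric observation of [1]. Among methods with finite threshold and $s\ge Cp^2$ stages, the least possible reach of the stability region into $\mathbb C_+$ is comparable to $p^6/s^2$.

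**Corollary 2.1.** *Let $p\ge3$ and $d>0$. The least $s$ for which some $P\in\mathcal P_{p,s}$ has only damped global minimizers whenever $-\operatorname{Re}\lambda h\ge d$ is comparable, with absolute constants, to $p^2+p^3/\sqrt d$.*

*Proof.* By Lemma 2.1, the condition $\gamma(P)\le d$ is necessary and $\gamma(P)<d$ is sufficient. Apply Theorem 2.1. ∎

### 2.3 Methods of order three and four

Let $T_n$ be the Chebyshev polynomial of degree $n$.

**Theorem 2.2.**

1. *Let $s\ge3$, and let $n$ be the largest odd integer not exceeding $s$. Then*
$$
e^{-\gamma_{3,s}}=\sqrt{1-n^{-2}}.
$$
2. *Let $s\ge4$ and $n=\lfloor s/2\rfloor$. Let $x_n$ be the smallest solution $x>1$ of $3T_n(x)T_n''(x)=T_n'(x)^2$. Then*
$$
e^{-\gamma_{4,s}}=1/T_n(x_n).
$$

*Both infima are attained. As $s\to\infty$, we have $s^2\gamma_{3,s}\to1/2$ and $s^2\gamma_{4,s}\to15/2$.*

The proof and the extremal polynomials are in the Appendix. Table 1 compares them with substeps of the classical methods at equal cost.

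**Table 1.** Thresholds for a given number of stages per sampling step.

| Linear order | Stages | Substeps of RK3 or RK4 | Least possible |
|---|---|---|---|
| 3 | 3 | 0.059 | 0.059 |
| 3 | 6 | 0.118 | 0.020 |
| 3 | 9 | 0.177 | 0.006 |
| 4 | 4 | 0.693 | 0.693 |
| 4 | 8 | 1.386 | 0.127 |

## 3 Anti-damping in every explicit method of order at least three

Throughout this section, $P\in\mathcal P_{p,s}$ with $p\ge3$ and $\gamma(P)<\infty$. Thus $P$ has no zero in $\overline{\mathbb C_+}$. Put

$$
D=P'/P,\qquad \psi(z)=\log P(z)-z,\qquad \psi(0)=0.
$$

The argument uses three scales. The order conditions control $\psi$ in a disc of radius comparable to $p$. Positivity carries this control along the real axis to distances comparable to $p^2$. The degree forces $\psi$ to be large at distances comparable to $s$.

Call a function *positive* if it is analytic in $\mathbb C_+$, real on $(0,\infty)$, and has nonnegative real part. For such a function $F$, the Schwarz–Pick lemma gives

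$$
|F(z)|\le F(R)\frac{(R+|z|)^2}{R\operatorname{Re}z},
\qquad
\frac Rx F(R)\le F(x)\le\frac xR F(R)\quad(0<R\le x). \tag{2}
$$

### 3.1 Consequences of the order conditions

**Lemma 3.1.** *The function $\psi$ is analytic for $|z|\le p/24$. There $|\psi'|\le2^{-p/3}$ and $|\psi|\le1/16$.*

*Proof.* Write $P=\prod_j(1+w_jz)$, where $\operatorname{Re}w_j>0$, and let $\rho=|w_1|=\max_j|w_j|$. The order conditions are

$$
\sum_jw_j=1,\qquad \sum_jw_j^k=0\quad(2\le k\le p).
$$

The first two give $\sum_j|w_j|^2=2\sum_j(\operatorname{Re}w_j)^2\le2\rho$.

Let $n=\lfloor p/2\rfloor\ge p/3$, and set

$$
\mathcal K(u)=1+2\sum_{k=1}^n\Bigl(1-\frac k{n+1}\Bigr)u^k.
$$

On the unit circle, $\operatorname{Re}\mathcal K$ is the nonnegative Fejér kernel. Harnack's inequality therefore gives $\operatorname{Re}\mathcal K(u)\ge1-2|u|$ for $|u|\le1$. Moreover, $\mathcal K(1)=n+1$. With $u_j=(w_j/w_1)^2$, the order conditions yield

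$$
0=\sum_j\bigl(\operatorname{Re}\mathcal K(u_j)-1\bigr)\ge n-2\sum_j|u_j|\ge n-\frac4\rho.
$$

Hence $\rho\le12/p$. For $|z|\le p/24$ we obtain

$$
|\psi'(z)|=\Bigl|\sum_j\frac{w_j(-w_jz)^p}{1+w_jz}\Bigr|\le4(\rho|z|)^p\le4\cdot2^{-p}\le2^{-p/3}.
$$

Integration gives $|\psi|\le p2^{-p}/6\le1/16$. ∎

**Lemma 3.2.** *We have $1/2\le D(x)\le2$ for $0\le x\le p^2/288$, and $xD(x)\le s$ for every $x>0$.*

*Proof.* The function $D=\sum_j(z+1/w_j)^{-1}$ has nonnegative real part in $\overline{\mathbb C_+}$. At $z=x>0$, each summand has modulus at most $1/x$, which proves the second assertion.

For $x\le p/24$, the first assertion follows from Lemma 3.1. For larger $x$, consider $\beta=(D-1)/(D+1)$. It satisfies $|\beta|\le1$ in $\overline{\mathbb C_+}$, and $|\beta|\le2^{-p/3}$ on the segment $[-ip/24,ip/24]$. The harmonic measure of this segment at $x$ is

$$
\frac2\pi\arctan\frac p{24x}\ge\frac p{48x}.
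$$

The two-constants theorem gives $|\beta(x)|\le2^{-p^2/(144x)}\le1/4$. Hence $3/5\le D(x)\le5/3$. ∎

Taking $x=p^2/288$ gives $s\ge p^2/576$. This proves part 1 of Theorem 2.1.

### 3.2 Proof of part 2 of Theorem 2.1

Let $\eta\le1/576$ be a small absolute constant, to be fixed in Step 3. Set

$$
r=\frac p{100},\qquad R=\eta p^2,\qquad \delta=\frac{R^3}{10^4s^2}.
$$

Then $\delta\le R\le s$ and $2R\le p^2/288$. Suppose, for a contradiction, that $|P(\delta+iy)|\ge e^{-\delta}$ for all real $y$.

**Step 1: a decomposition into positive functions.** By the minimum principle,

$$
L(z)=\delta+\log P(z+\delta)
$$

is positive. So is

$$
\Gamma(z)=L(z)-\log P(z)=\delta+\int_0^\delta D(z+t)\,dt,
$$

and Lemma 3.2 gives $\Gamma(R)\le3\delta$.

Put $a=L(R)/R-1$ and

$$
H(z)=\frac{L(z)-z-az}{R^2-z^2}.
$$

This function is analytic in $\overline{\mathbb C_+}$, tends to zero at infinity, and has nonnegative real part on the imaginary axis. Thus $H$ is positive, and

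$$
\psi(z)=-\Gamma(z)+az+(R^2-z^2)H(z). \tag{3}
$$

Define $\varepsilon=\Gamma(R)+|a|R+R^2H(R)>0$. By (2),

$$
|\psi(z)|\le\varepsilon\,\frac{(R+|z|)^4}{R^3\operatorname{Re}z}\qquad(z\in\mathbb C_+). \tag{4}
$$

**Step 2: crossing the imaginary axis.** Let $\Lambda=(R+r)^4/(R^3r)$. We claim that

$$
|\psi(z)|\le C_0\,\varepsilon\Lambda e^{5r}\qquad(|z|\le r) \tag{5}
$$

with an absolute constant $C_0$. If $\varepsilon\Lambda\ge1$, this follows from Lemma 3.1. Assume that $\varepsilon\Lambda<1$.

In $\mathbb C_+$ we have $|e^L|=|Pe^\Gamma|\ge\max(1,|P|)$ and $R+|z|\le\sqrt2\,|R+z|$. On the line $\operatorname{Re}z=r$, estimate (4) therefore gives

$$
|P(z)-e^z|\le|\psi(z)|\max(|P(z)|,e^r)\le|W(z)|,
\qquad
W(z)=4\varepsilon e^r\frac{(R+z)^4}{R^3r}e^{L(z)}.
$$

Here $W$ is a real polynomial of degree $\deg P+4$ with no zero in $\overline{\mathbb C_+}$. The quotient $(P(z)-e^z)/W(2r-z)$ is analytic for $\operatorname{Re}z\le r$ and tends to zero at infinity there. On the boundary line, $2r-z=\bar z$, so the quotient has modulus at most one. The maximum principle gives

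$$
|P(z)-e^z|\le|W(2r-z)|\qquad(\operatorname{Re}z\le r).
$$

Let $|z|\le r$ and $\zeta=2r-z$. Then $\operatorname{Re}\zeta\ge r$ and $|\zeta|\le3r<p/24$. Lemma 3.1 gives $|P(\zeta)|\le e^{3r+1}$, and (2) gives $|\Gamma(\zeta)|\le9\varepsilon\Lambda\le9$. Consequently $|e^{\psi(z)}-1|\le C\varepsilon\Lambda e^{5r}$. Since $|\psi(z)|\le1/16$, this proves (5).

The function $\psi$ vanishes to order $p+1$ at the origin, and $e^{5r}\le2^{p+1}$. Schwarz's lemma improves (5) to

$$
|\psi(z)|\le C_0\,\varepsilon\Lambda\,(2|z|/r)^{p+1}\qquad(|z|\le r). \tag{6}
$$

**Step 3: smallness at $R$ and $2R$.** We choose $\eta$ so that

$$
|\psi(R)|,\ |\psi(2R)|\le\varepsilon/100. \tag{7}
$$

Write $t=R/r=100\eta p$, so that $\Lambda=(1+t)^4/t^3$. Fix $t_0\in(0,1/8]$ with $512C_0t_0\le1/100$.

If $t\le t_0$, then (6) and $p\ge3$ bound both values in (7) by

$$
C_0\varepsilon\cdot2t^{-3}(4t)^4\le\varepsilon/100.
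$$

If $t>t_0$, then $p>t_0/(100\eta)$ and $\Lambda\le(1+1/t_0)^4p$. For small enough $\eta$, the order $p$ is therefore so large that (6) gives

$$
|\psi(z)|\le C_0\varepsilon\Lambda4^{-p}\le\varepsilon e^{-p}\qquad(|z|\le t_0r).
$$

Consider the circle $z=2R(1-e^{i\theta})$, $|\theta|\le\pi$. By (4),

$$
\log\frac{|\psi(z)|}\varepsilon\le\log\frac{625}{2(1-\cos\theta)},
$$

and the right side is positive and integrable. On the arc $|\theta|\le t_0/(2t)$ we have $|z|\le t_0r$, so the left side is at most $-p$ there.

The Poisson kernels of this circle at the points $R$ and $2R$ lie between $1/3$ and $3$. Since $\log|\psi|$ is subharmonic,

$$
\log\frac{|\psi(x)|}\varepsilon\le C-\frac{pt_0}{6\pi t}=C-\frac{t_0}{600\pi\eta}\qquad(x=R,\,2R).
$$

A sufficiently small absolute $\eta$ gives (7).

**Step 4: an upper bound for $\varepsilon$.** Evaluate (3) at $R$ and $2R$, and use (7) and $H(2R)\ge H(R)/2$. This gives

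$$
|a|R\le\Gamma(R)+\frac\varepsilon{100},
\qquad
\frac32R^2H(R)\le2|a|R+\frac\varepsilon{100}.
$$

Hence $\varepsilon\le\frac{10}3\Gamma(R)+\frac3{100}\varepsilon$, and so $\varepsilon\le4\Gamma(R)\le12\delta$.

**Step 5: a lower bound for $\varepsilon$.** Lemma 3.2 gives $L(R)\le\delta+2(R+\delta)\le5R$, so $L(s)\le5s$ by (2). It also gives $L'(x)\le s/x$. At $X=20s$ we thus have $L(X)\le(5+\log20)s<X/2$. By the definition of $H$ and (2),

$$
\frac12\le\frac{X-L(X)}X\le|a|+XH(X)\le|a|+\frac{X^2}RH(R)\le\varepsilon\frac{X^2}{R^3}.
$$

Therefore $\varepsilon\ge R^3/(800s^2)=12.5\,\delta$, which contradicts Step 4. Part 2 follows with $c=\eta^3/10^4$. ∎

## 4 Explicit methods with small thresholds

We start from a second-order polynomial with threshold zero and correct its Taylor coefficients. Small corrections come from a linear argument, and large ones from a prescription of the zeros.

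Let $B(u)=(1+u)(1+u+u^2)$ be the cubic Butterworth polynomial. Set

$$
P_0(z)=B\Bigl(\frac z{2m}\Bigr)^m,\qquad g(z)=\log P_0(z)-z.
$$

The zeros of $B$ have modulus one, and $\log B(u)=2u+O(u^3)$. Hence

$$
|g(z)|\le C|z|^3/m^2,\qquad |g'(z)|\le C|z|^2/m^2\qquad(|z|\le m). \tag{8}
$$

Since $|B(iy)|^2=1+y^6$, the function $\log|B|$ is positive and harmonic in $\mathbb C_+$. Harnack's inequality for $|u|\le3$, together with $|B(u)|\ge8$ for $|u|\ge3$, gives

$$
\log|P_0(z)|\ge c\min(\operatorname{Re}z,m)\qquad(\operatorname{Re}z\ge0). \tag{9}
$$

**Lemma 4.1.** *There are absolute constants $M,C$ with the following property. If $m\ge Mp^2$ and $K=p^6/m^2$, then some $P\in\mathcal P_{p,3m}$ satisfies $|P|\ge e^{-CK}|P_0|$ in $\overline{\mathbb C_+}$.*

This lemma implies part 3 of Theorem 2.1. Indeed, take $m=\lfloor s/3\rfloor$. Then (9) gives $\gamma(P)\le CK$. If $|P(z)|\le1$ and $\operatorname{Re}z\ge0$, it also gives $\min(\operatorname{Re}z,m)\le CK$. As $K/m=(p^2/m)^3$, the minimum equals $\operatorname{Re}z$ once $s/p^2$ is large enough.

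The next two subsections prove the lemma.

### 4.1 Small corrections

Assume $m\ge20p^2$ and $K\le K_0$, where $K_0\le1$ is a small absolute constant. Substitute $z=2m(e^t-1)$ and expand

$$
e^{-g(z)}-1=\sum_{k\ge0}c_kt^k.
$$

Let $\tau=2p^2/m\le1/10$. For $|t|\le2\tau$ we have $|z|\le9p^2$. Thus (8) and Cauchy's estimate give $|c_k|\le CK(2\tau)^{-k}$.

For a real polynomial $q$ of degree at most $p$, Markov's inequality on $[0,m]$ reads $\|q'\|\le\tau\|q\|$ in the maximum norm. It implies $\|q\|\le2\max_{0\le j\le m}|q(j)|$, with $j$ ranging over integers, and $|q^{(k)}(0)|\le\tau^k\|q\|$. Hence

$$
\Bigl|\sum_{k=0}^p(-1)^kc_kq^{(k)}(0)\Bigr|\le CK\max_{0\le j\le m}|q(j)|.
$$

By the Hahn–Banach theorem, this functional equals $\sum_{j=0}^ma_jq(j)$ for real numbers $a_j$ with $\sum_j|a_j|\le CK$. Taking $q(x)=(-x)^k/k!$ for $k\le p$ shows that

$$
1+\sum_{j=0}^ma_je^{-jt}=e^{-g(z)}+O(z^{p+1}).
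$$

Define

$$
P(z)=P_0(z)\Bigl(1+\sum_{j=0}^ma_j\Bigl(1+\frac z{2m}\Bigr)^{-j}\Bigr).
$$

Since $(z+2m)^m$ divides $P_0$, we have $P\in\mathcal P_{p,3m}$. In $\overline{\mathbb C_+}$, the second factor has modulus at least $1-CK$. This is at least $e^{-2CK}$ once $K_0$ is small enough.

### 4.2 Large corrections

Now assume $K>K_0$. It suffices to obtain $|P|\ge\frac14e^{-CK}|P_0|$. Put $b=Ap$. We first choose a large absolute constant $A$, and then take $M$ large in terms of $A$. In particular, we arrange that $m\ge12bp$.

Let $\Delta$ be the closed disc with centre $-2m$ and radius $\rho=2m-2b$. Its rightmost point is $-2b$, and $m\le\rho\le2m$. Let $\Omega$ be the closure of its exterior, including infinity. The correction functions constructed below all commute with complex conjugation.

**Step 1: an analytic correction.** Set

$$
\kappa=\frac z{z+4b},\qquad Z=z(1-\kappa^p)=4b\sum_{k=1}^p\kappa^k.
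$$

On $\Omega$ we have $|z+4b|\ge2b$, and hence $|z+2b|\le2|z+4b|$. We also have $-\operatorname{Re}(z+2b)\le|z+2b|^2/(2\rho)$. Therefore

$$
|\kappa|^2=1-\frac{8b\operatorname{Re}(z+2b)}{|z+4b|^2}\le1+\frac{16b}\rho.
$$

It follows that $|\kappa|^k\le2$ for $k\le p$, and that $|Z|\le8bp\le m$. The identities

$$
Z'=1-\kappa^p-p\kappa^p(1-\kappa),\qquad Z(1-\kappa)=4b\kappa(1-\kappa^p)
$$

give $|ZZ'|\le72bp$.

Thus $G=-g\circ Z$ is analytic on $\Omega$. Since $Z=z+O(z^{p+1})$, estimate (8) gives

$$
G=-g+O(z^{p+1}),\qquad |G|\le CA^3K,\qquad |G'|\le CA^2/M^2. \tag{10}
$$

The function $P_0e^G$ has the required order and modulus. It remains to replace it by a polynomial.

**Step 2: placing the zeros.** Put $n=m-p\ge m/2$ and

$$
F(z)=G(z)-p\log\frac{z+3b}{z+2m},
$$

with the logarithm vanishing at infinity. This function is analytic on $\Omega$. For large $A$ and $M$,

$$
|F'|\le|G'|+\frac pb+\frac p\rho\le\frac1{16}.
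$$

On the circle $\zeta=-2m+\rho e^{i\theta}$, define

$$
d\sigma=\frac1{2\pi}\Bigl(n+2\operatorname{Re}\bigl[\rho e^{i\theta}F'(\zeta)\bigr]\Bigr)d\theta.
$$

This measure has mass $n$. Its density is even and lies between $n/(4\pi)$ and $3n/(4\pi)$.

Write $F=F(\infty)+\sum_{k\ge1}f_k\rho^k(z+2m)^{-k}$. Then $\int e^{ik\theta}d\sigma=-kf_k$ for $k\ge1$. Expanding the logarithm gives

$$
\int\log\frac{z-\zeta}{z+2m}\,d\sigma=F(z)-F(\infty)\qquad(z\notin\Delta).
$$

Divide $-\pi\le\theta\le\pi$ into $n$ consecutive arcs of mass one. Each has length at most $4\pi\rho/n\le16\pi$. Let $\zeta_j\in\Delta$ be their centres of mass, which form a set symmetric about the real axis. Define

$$
E(z)=F(z)-F(\infty)-\sum_{j=1}^n\log\frac{z-\zeta_j}{z+2m}.
$$

Suppose that $\operatorname{Re}z\ge-3b/2$. The distance from $z$ to $\Delta$ is then at least $b/2$, which exceeds $32\pi$ for large $A$. On each arc, apply Taylor's formula in $\zeta$ about $\zeta_j$. The linear term integrates to zero, so

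$$
|E(z)|\le C\int\frac{d\sigma}{|z-\zeta|^2}\le\frac{Cn}{|z+2m|^2-\rho^2}\le\frac Cb. \tag{11}
$$

The constant here does not depend on $A$ or $M$.

**Step 3: restoring the order conditions.** The variable $\omega=z/(z+3b)$ maps $\operatorname{Re}z>-3b/2$ onto the unit disc. By (11) and Cauchy's estimate,

$$
e^{E(z)}=1+\sum_{k\ge0}d_k\omega^k,\qquad d_k\in\mathbb R,\quad |d_k|\le C/b.
$$

Let $\Pi=1+\sum_{k=0}^pd_k\omega^k$. For large $A$, both $|\Pi|$ and $|e^{-E}|$ are at least $1/2$ in $\overline{\mathbb C_+}$. Define

$$
P(z)=e^{F(\infty)}\cdot\frac{P_0(z)}{(z+2m)^m}\cdot(z+3b)^p\,\Pi\cdot\prod_{j=1}^n(z-\zeta_j).
$$

This is a real polynomial of degree at most $2m+p+n=3m$. By the definitions of $F$ and $E$,

$$
P=P_0\,e^G\,e^{-E}\,\Pi\qquad(\operatorname{Re}z>-3b/2).
$$

Since $e^{-E}\Pi=1+O(z^{p+1})$, relation (10) shows that $P\in\mathcal P_{p,3m}$. It also gives $|P|\ge\frac14e^{-CA^3K}|P_0|$ in $\overline{\mathbb C_+}$. This completes the proofs of Lemma 4.1 and Theorem 2.1. ∎

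## 5 From linear to nonlinear order

Classical order $p$ imposes more conditions than linear order $p$. The extra conditions do not change the size of the least threshold.

**Corollary 5.1.** *Theorem 2.1 and Corollary 2.1 remain valid, with different constants, when $\mathcal P_{p,s}$ is replaced by the set of stability polynomials of explicit Runge–Kutta methods of classical order $p$ with at most $s$ stages.*

*Proof.* The lower bounds pass to this smaller class. For the upper bound, take $P\in\mathcal P_{p,\lfloor s/2\rfloor}$ from part 3 of Theorem 2.1.

Extrapolation of the Euler method gives an explicit method of classical order $p$ with at most $p^2\le s/2$ stages. Let $P_*$ be its stability polynomial, and write

$$
P-P_*=\sum_{p<k\le s/2}\pi_kz^k.
$$

For $y'=f(y)$, form $Y_0=y$ and $Y_k=y+hf(Y_{k-1})$. Then $Y_k-Y_{k-1}=O(h^k)$, and this difference equals $(\lambda h)^ky$ when $f(y)=\lambda y$.

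Add $\sum_k\pi_k(Y_k-Y_{k-1})$ to the output of the extrapolation method. The result is an explicit Runge–Kutta method with classical order $p$, at most $s$ stages, and stability polynomial $P$. ∎

## 6 Conclusion

For the scalar model problem, every explicit Runge–Kutta method of order at least three fits some damped data exactly by a growing mode. The least threshold for this artifact becomes finite at a number of stages comparable to $p^2$, and for $s\ge Cp^2$ it is comparable to $p^6/s^2$. Additional work therefore helps only if it is suitably arranged: equal substeps increase the threshold linearly, while the best methods reduce it quadratically.

The constants for general $p$ have not been optimized. Rounding errors in the constructed methods, and learning procedures that select a particular minimizer, are outside this analysis.

## 7 Appendix

### 7.1 Proof of Theorem 2.2

We use two classical facts.

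**Comb representation** [9, §§1–2]. Let $Q$ be a real polynomial of degree $k\ge2$ with positive leading coefficient and real simple zeros. Suppose that $|Q|\ge\mu>0$ at every critical point. Then $Q=\mu\cos\theta$, where $\theta$ maps the upper half-plane conformally onto

$$
\{-k\pi<\operatorname{Re}\theta<0,\ \operatorname{Im}\theta>0\}
$$

with bounded, possibly empty, vertical slits removed at the multiples of $\pi$, and $\theta(\infty)=\infty$. Consequently, for each $n\ge k$, the function $\varphi=\cos(\theta/n)$ maps the upper half-plane into itself, and $Q=\mu T_n(\varphi)$.

**Nevanlinna representation.** Suppose that an analytic self-map $\varphi$ of the upper half-plane extends analytically, with real values, across an open interval $I\ni0$. Then there is a positive measure $\nu$ on $\mathbb R\setminus I$ with

$$
\varphi''(0)=2\int t^{-3}\,d\nu(t),\qquad \varphi'''(0)=6\int t^{-4}\,d\nu(t). \tag{12}
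$$

For the lower bounds we may assume that $\mu=e^{-\gamma(P)}>0$. Write $P(iy)=U(y)+iV(y)$, with real polynomials $U$ even and $V$ odd. By the Hermite–Biehler theorem, their zeros are real, simple and interlacing. At a zero of either polynomial, the other has modulus at least $\mu$. Hence all critical values of $U$ and $V$ have modulus at least $\mu$.

**Order three: the bound.** Here $V=y-y^3/6+O(y^5)$ has odd degree $k\le n$. Apply the comb representation to $\pm V$, and put $\varphi=\cos(\theta/k)$. The origin is the middle zero of $V$, so $\theta(0)=-k\pi/2$. Near the origin,

$$
\varphi(y)=\sin\Bigl(\frac1k\arcsin\frac{V(y)}\mu\Bigr)
=\frac y{k\mu}+\frac{1-\mu^2-k^{-2}}{6k\mu^3}\,y^3+O(y^5).
$$

By (12), the cubic coefficient is nonnegative. Thus $\mu^2\le1-k^{-2}\le1-n^{-2}$.

**Order three: attainment.** Let $\mu=\sqrt{1-n^{-2}}$, and define

$$
V(y)=(-1)^{(n-1)/2}\mu\,T_n\Bigl(\frac y{n\mu}\Bigr),\qquad P(iy)=V'(y)+iV(y).
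$$

Then $V=y-y^3/6+O(y^5)$, so $P\in\mathcal P_{3,n}$.

The half-plane $\mathbb C_+$ corresponds to $\operatorname{Im}y<0$. Since $V$ has only real zeros, $\operatorname{Im}(V'/V)>0$ there. Hence $P$ has no zero in $\mathbb C_+$.

For real $|y|\ge n\mu$ we have $|V|\ge\mu$. For real $|y|<n\mu$,

$$
V'(y)^2=\frac{n^2\bigl(\mu^2-V(y)^2\bigr)}{n^2-1-y^2}\ge\mu^2-V(y)^2.
$$

Thus $|P|\ge\mu$ on the imaginary axis, and by the minimum principle throughout $\overline{\mathbb C_+}$.

**Order four: the bound.** Let $J_n=T_nT_n''/(T_n')^2$. We have $J_n(1)=(1-n^{-2})/3<1/3$ and $J_n(\infty)=1-1/n\ge1/2$. Hence $x_n$ exists, and $J_n<1/3$ on $[1,x_n)$.

Write $U(y)=Q(-y^2)$. The polynomial $Q(t)=1+t/2+t^2/24+\cdots$ has degree at most $n$ and negative simple zeros. Its critical values have modulus at least $\mu$. The comb representation gives $Q=\mu T_n(\varphi)$.

By the order-three bound, $Q(0)=1>\mu$. Thus the origin lies on the open ray to the right of the largest solution of $Q=\mu$. On this ray $\theta$ is purely imaginary, so $\varphi$ is real and greater than one. The measure in (12) is therefore supported on the negative axis, and $\varphi''(0)\le0$. It follows that

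$$
\frac13=\frac{Q(0)Q''(0)}{Q'(0)^2}\le J_n(\varphi(0)).
$$

Hence $\varphi(0)\ge x_n$, and $1/\mu=T_n(\varphi(0))\ge T_n(x_n)$.

**Order four: attainment.** Let $\mu=1/T_n(x_n)$ and $\beta=T_n(x_n)/(2T_n'(x_n))$. Define

$$
U(y)=\mu\,T_n(x_n-\beta y^2),\qquad P(iy)=U(y)-iU'(y).
$$

The equation for $x_n$ gives $U=1-y^2/2+y^4/24+O(y^6)$, so $P\in\mathcal P_{4,2n}$. The zeros of $U$ are real, and as before $P$ has no zero in $\mathbb C_+$.

The ratio $T_n'/T_n$ decreases on $[1,\infty)$ from the value $n^2$. Hence $2\beta n^2\ge1$. For real $y$, put $x=x_n-\beta y^2$. If $|x|\ge1$, then $|U|\ge\mu$. If $|x|<1$, then $1-x^2\le2(x_n-x)$, and

$$
U'(y)^2=\frac{4\beta n^2(x_n-x)}{1-x^2}\bigl(\mu^2-U(y)^2\bigr)\ge\mu^2-U(y)^2.
$$

The minimum principle again gives $|P|\ge\mu$ in $\overline{\mathbb C_+}$.

**Asymptotics.** The order-three limit follows directly from the formula. For order four, as $a\to0$ and uniformly in $n$,

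$$
J_n\Bigl(\cosh\frac an\Bigr)=\coth a\,\Bigl(\coth a-\frac1n\coth\frac an\Bigr)
=\frac13-\frac1{3n^2}+\frac{4a^2}{45}+O\bigl(a^2n^{-2}+a^4\bigr).
$$

The first positive solution of $J_n(\cosh(a/n))=1/3$ therefore satisfies $a^2\sim15/(4n^2)$. Hence $\gamma_{4,s}=\log\cosh a\sim15/(2s^2)$. ∎
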